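\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\regret}{\mathcal{R}_K}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis for\\ Adversarial MDPs with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lancewicki, Rosenberg and Mansour showed that their algorithm Delayed OPPO learns adversarial Markov decision processes (MDPs) with unknown transitions and arbitrary delays. Over $K$ episodes with total delay $D$, its regret grows like $\sqrt{K+D}$ under full information and like $(K+D)^{2/3}$ under bandit feedback. We give one short proof for both kinds of feedback, with or without delayed trajectories. It needs neither forced exploration nor skipping of late feedback, and it removes the maximal delay from the bounds. We also show that the bandit bound hides a necessary additive term, independent of $K$ and $D$, and that reweighting the cost estimator removes it.
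\end{abstract}

\section{Introduction}

A learner that receives its feedback late faces two problems in an MDP: it optimizes against old costs, and it estimates the dynamics from old trajectories. \citet{lrm}, henceforth LRM, gave the first regret bounds for this setting. Their treatment of old costs is short, and most of their work goes into the dynamics. That analysis tracks nine failure events and proves four counting lemmas. It imports a bound on upper occupancy measures, concentration lemmas for importance sampling, and a variance argument for the dependence on the horizon. It also adds two mechanisms to the algorithm, explicit exploration and skipping, to limit the effect of the maximal delay $d_{\max}$.

This paper replaces these steps with two lemmas. The first says that missing trajectories are harmless because the policy moves slowly: in all but a few episodes, the learner has just received many trajectories from policies close to its current one (Lemma~\ref{lem:delay}). The second compares laws of whole trajectories in Hellinger distance, which gives both the dependence on the horizon and the bound on occupancy measures (Lemma~\ref{lem:hellinger}). The only result quoted without proof is the empirical Bernstein inequality for i.i.d.\ coin flips.

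We obtain the main results of LRM, their Theorems 1--3, for the same algorithm and parameters and with the improvements in Table~\ref{tab}. One correction is needed. With unknown transitions, their bandit bounds hold only up to an additive term independent of $K$ and $D$. We prove them with the term $H^2S^3A$ and show that it is necessary for their algorithm. After a small change to the estimator, we prove them with no such term.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & LRM, Theorems 1 and 3 & This paper\\ \hline\hline
Full, delayed cost & $H^{3/2}S\sqrt{AK}+H^2\sqrt D$ & $H^{3/2}S\sqrt{AK}+H^2\sqrt D$\\ \hline
Full, delayed trajectory & $H^2S\sqrt{AK}+H^2\sqrt D+H^2Sd_{\max}$ & $H^{3/2}S\sqrt{AK}+H^2\sqrt D$\\ \hline
Bandit, delayed cost & $\Gamma+H^2d_{\max}$ & $\Gamma$\\ \hline
Bandit, delayed trajectory & $\Gamma+H^2SAd_{\max}$ & $\Gamma$\\ \hline
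\end{tabular}
\caption{Regret with unknown transitions, up to logarithms, where $\Gamma=HS\sqrt AK^{2/3}+H^2D^{2/3}$. With the original estimator, $H^2S^3A$ is to be added to the bandit rows in both columns (Section~\ref{sec:additional}).}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Delays in adversarial MDPs.}
Other algorithms achieve the better rate $\sqrt{K+D}$ under bandit feedback \citep{jin22,dapo,hoeven,kulkarni}. They use further tools, such as delay-adapted estimators, exploration bonuses, optimization over occupancy measures, or geometric resampling. \citet{jin22} concentrate on trajectories that are seen at once, and \citet{kulkarni} leave delayed trajectories to future work. Our aim is a simple proof of the original guarantees.

\paragraph{Slowly moving policies.}
Multiplicative stability of exponential weights is a standard tool for delayed bandits \citep{cesa,thune}. \citet{kulkarni} and \citet{levy} use the stability of trajectory laws to evaluate a policy on data from nearby episodes. Lemma~\ref{lem:delay} applies the same principle to visit counts. Lemma~\ref{lem:hedge} is the argument of \citet{gyorgy}, and Lemma~\ref{lem:B} starts from the optimistic value difference argument of \citet{cai} and \citet{shani}. LRM use both.

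\paragraph{Estimating transitions.}
The confidence sets and upper occupancy bounds come from \citet{jin20}, and Lemma~\ref{lem:hellinger}(ii) takes the place of their Lemma 4. Lower occupancy bounds appear in \citet{luo}, and the comparison of counts with expected counts in \citet{dann}. The chain rule behind Lemma~\ref{lem:hellinger}(i) is known \citep{jayram,foster24}, as is the use of Hellinger distance to compare values \citep{foster21}. We include a direct proof.

\section{Setting}

The MDP has $S$ states, $A$ actions, horizon $H$ and initial state $s_{\rm init}$. We call $x=(h,s,a)$ a \emph{cell}. The transition function $p$ assigns a next-state distribution $p(\cdot|x)$ to each cell. The costs $c^k(x)\in[0,1]$ and the delays $d^k\ge0$, for $k\in[K]$, are fixed in advance, and $D=\sum_kd^k$. Like LRM we assume $S\ge\max\{A,H^2\}$, which serves only to shorten the final bounds.

In episode $k$ the learner plays a Markov policy $\pi^k$, producing a trajectory $(x_1,\dots,x_H,s_{H+1})$ with $x_h=(h,s_h,a_h)$. After episode $k+d^k$ it sees all of $c^k$ (\emph{full information}) or the costs of the visited cells (\emph{bandit feedback}). The trajectory arrives either together with the costs or right after episode $k$.

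Let $q^{\pi,p'}(x)$ be the probability that policy $\pi$ visits $x$ under transition function $p'$. Write $q^k=q^{\pi^k,p}$ and $q^*=q^{\pi^*,p}$, where $\pi^*$ is the best fixed policy in hindsight. The regret is
\[
\regret=\sum_{k=1}^K\ip{q^k-q^*}{c^k}.
\]

\paragraph{Notations.}
The episodes whose costs are available before episode $k$ form the set $\cO^k=\{j:j+d^j<k\}$, and $\sigma^k=k-1-|\cO^k|$ episodes are missing. Both are deterministic, and $\sum_k\sigma^k\le D$ because episode $j$ is missing at most $d^j$ times. The indicator that episode $k$ visits $x$ is $\I^k(x)$. The expectation $\E_k$ conditions on all trajectories before episode $k$, revealed or not. For $\delta\in(0,1)$ let $L=\ln(10HSAK/\delta)$. The symbols $\lesssim$ and $\tO$ hide constants and powers of $L$.

\section{Warm-up: exponential weights with missing losses}

Take any loss vectors $\ell^1,\dots,\ell^K\in[0,Q_{\max}]^A$ and a learning rate $\eta>0$. For $J\subseteq[K]$ let $\mu_J(a)\propto\exp(-\eta\sum_{j\in J}\ell^j(a))$. Put $\theta=\eta Q_{\max}$ and $w^k=\min\{1,\theta(1+\sigma^k)\}$.

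\begin{lemma}\label{lem:hedge}
(i) If $J\subseteq J'$ and $|J'\setminus J|\le m$, then $e^{-\theta m}\mu_J\le\mu_{J'}\le e^{\theta m}\mu_J$.

(ii) For every distribution $\mu$, we have $\sum_k(1-w^k)\ip{\mu_{\cO^k}}{\ell^k}\le\frac{\ln A}\eta+\sum_k\ip{\mu}{\ell^k}$.
\end{lemma}

\begin{proof}
(i) Each weight, and hence their sum, is multiplied by a factor in $[e^{-\theta m},1]$.

(ii) Let $\Phi_k=\sum_a\exp(-\eta\sum_{j\le k}\ell^j(a))$. By Jensen's inequality,
$\eta\ip{\mu_{[k]}}{\ell^k}\le\ln\ip{\mu_{[k]}}{e^{\eta\ell^k}}=\ln(\Phi_{k-1}/\Phi_k)$.
These terms sum to $\ln A-\ln\Phi_K\le\ln A+\eta\min_a\sum_k\ell^k(a)$. Finally, $\mu_{[k]}\ge(1-w^k)\mu_{\cO^k}$ by (i).
\end{proof}

\section{Analysis of Delayed OPPO}\label{sec:main}

We first recall the algorithm. Let $n^k(x)$ and $\bar p^k(\cdot|x)$ be the visit count and empirical transitions in the trajectories available before episode $k$. The confidence set $\cP^k$ consists of the transition functions $p'$ that satisfy, in every entry $(s'|x)$,
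\begin{equation}\label{eq:conf}
|p'-\bar p^k|\le4\sqrt{\bar p^k(1-\bar p^k)\nu}+10\nu,\qquad \nu=L/\max\{1,n^k(x)\}.
\end{equation}
Rows with $n^k(x)\le1$ are unconstrained. If $p$ is known, then $\cP^k=\{p\}$. Delayed OPPO plays
\[
\pi^k_h(a|s)\propto\exp\Bigl(-\eta\sum_{j\in\cO^k}Q^j(h,s,a)\Bigr).
\]
When the costs of episode $k$ arrive, it sets $\hat c^k=c^k$ under full information, and
\[
\hat c^k(x)=\frac{c^k(x)\I^k(x)}{u^k(x)+\gamma},\qquad u^k(x)=\max_{p'\in\cP^k}q^{\pi^k,p'}(x)
\]
under bandit feedback. It then evaluates $\pi^k$ optimistically, starting from $V^k_{H+1}=0$:
\begin{equation}\label{eq:eval}
Q^k(x)=\hat c^k(x)+\min_{p'\in\cP^{t}}\ip{p'(\cdot|x)}{V^k_{h+1}},\qquad V^k_h(s)=\ip{\pi^k_h(\cdot|s)}{Q^k(h,s,\cdot)}.
\end{equation}
Here $\cP^t$ is any available set with $t\ge k$, which covers the different choices made in LRM. If the feedback never arrives, we define $Q^k$ with $t=k$ for the analysis.

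The parameters are those of LRM. They are given by $\eta=\theta/Q_{\max}$, where
\[
\begin{array}{lll}
\text{full information:}&\theta=(K+D)^{-1/2},&Q_{\max}=H,\\[2pt]
\text{bandit feedback:}&\theta=\gamma=(A^{3/2}K+D)^{-1/3},&Q_{\max}=H/\gamma.
\end{array}
\]
In both cases $0\le\hat c^k\le Q_{\max}/H$, so $0\le Q^k\le Q_{\max}$ and Lemma~\ref{lem:hedge} applies at every $(h,s)$.

\begin{theorem}\label{thm:main}
Whether or not trajectories are delayed, Delayed OPPO satisfies, with probability at least $1-\delta$,
\begin{align*}
\regret&=\tO\bigl(H^{3/2}S\sqrt{AK}+H^2\sqrt D\bigr)&&\text{under full information,}\\
\regret&=\tO\bigl(HS\sqrt AK^{2/3}+H^2D^{2/3}+H^2S^3A\bigr)&&\text{under bandit feedback.}
\end{align*}
If $p$ is known, the bounds are $\tO(H^2\sqrt{K+D})$ and $\tO(HS\sqrt AK^{2/3}+H^2D^{2/3})$.
\end{theorem}

\begin{proof}
Let $\Lambda=H/\eta=HQ_{\max}/\theta$. Both choices of parameters satisfy
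\begin{equation}\label{eq:scale}
H^2\theta(K+D)\le\Lambda .
\end{equation}
If $H\theta>1$, then $\regret\le HK\le\Lambda$, so we assume $H\theta\le1$. With $v^k=V^k_1(s_{\rm init})$,
\[
\regret=\underbrace{\sum_k\bigl(\ip{q^k}{c^k}-v^k\bigr)}_{(A)}+\underbrace{\sum_k\bigl(v^k-\ip{q^*}{c^k}\bigr)}_{(B)}.
\]
Lemmas~\ref{lem:good}, \ref{lem:A} and~\ref{lem:B} below fail with total probability at most $\delta/5+2e^{-L}\le\delta$. They give $\regret\lesssim\Lambda+H^{3/2}S\sqrt{AK}$ under full information, where $\Lambda=H^2\sqrt{K+D}$, and
\[
\regret\lesssim\Lambda+\gamma HSAK+H^2S\sqrt{AK}+H^2S^3A
\]
under bandit feedback. For known $p$, only $\Lambda$ and $\gamma HSAK$ remain.

In the bandit case, $\Lambda\le H^2AK^{2/3}+H^2D^{2/3}$ with $H\sqrt A\le S$, and $\gamma HSAK\le HS\sqrt AK^{2/3}$. If $K\ge H^6$, then $H^2S\sqrt{AK}\le HS\sqrt AK^{2/3}$. Otherwise $K^{1/3}\le S$, and $\regret\le HK\le HSK^{2/3}$.
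\end{proof}

\subsection{The good event}

We use one martingale inequality. Let $X^k\in[0,b]$ be determined by the first $k$ trajectories, and let $\lambda\in(0,1]$. For either sign, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\pm\sum_k(X^k-\E_kX^k)\le\lambda\sum_k\E_kX^k+bL/\lambda .
\end{equation}
Indeed, $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E_ke^{\pm\lambda X^k/b}\le e^{(\pm\lambda+\lambda^2)\E_kX^k/b}$, and Markov's inequality applies to the resulting supermartingale.

Define the expected counts and the radii
\[
N^k(x)=\sum_{j\in\cO^k}q^j(x),\qquad r^k(x)=\frac{30L}{\sqrt{1+N^k(x)}} .
\]
Let $\cB^k$ be the set of transition functions with $|\sqrt{p'(s'|x)}-\sqrt{p(s'|x)}|\le r^k(x)$ in every entry. These balls shrink with $k$, and $\cB^k$ is determined before episode $k$. If $p$ is known, take $r^k=0$.

\begin{lemma}\label{lem:good}
The event $G=\{p\in\cP^k\subseteq\cB^k\text{ for all }k\le K+1\}$ has probability at least $1-\delta/5$.
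\end{lemma}

\begin{proof}
Nothing depends on a trajectory before it is revealed, so we may generate it at that moment, reading the transitions out of each cell from an i.i.d.\ list. Then $\bar p^k(\cdot|x)$ is the empirical distribution of the first $n^k(x)$ entries of the list. By \citet[Theorem 4]{maurer}, the mean $\bar z$ of $n\ge2$ independent Bernoulli$(z)$ variables satisfies
\[
|z-\bar z|\le\sqrt{\frac{4\bar z(1-\bar z)L}{n-1}}+\frac{14L}{3(n-1)}
\]
with probability at least $1-4e^{-2L}$. By a union bound over $(x,s',n)$, we have $p\in\cP^k$ for all $k$ except with probability $\delta/25$. Next, apply \eqref{eq:mart} with $\lambda=1/2$ to $(\I^j(x))_{j\in\cO^k}$. Except with probability $\delta/10$, it gives $n^k(x)\ge N^k(x)/2-2L$ for all $k$ and $x$, and therefore $\nu\le6L^2/(1+N^k(x))$.

Now let $p'\in\cP^k$, and let $\xi=|\sqrt{p'}-\sqrt{\bar p^k}|$ in some entry. By \eqref{eq:conf},
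$\xi\max\{\xi,\sqrt{\bar p^k}\}\le|p'-\bar p^k|\le4\sqrt{\bar p^k\nu}+10\nu$, which forces
\begin{equation}\label{eq:root}
|\sqrt{p'}-\sqrt{\bar p^k}|\le6\sqrt\nu .
\end{equation}
The same holds for $p$, so $|\sqrt{p'}-\sqrt p|\le12\sqrt\nu\le r^k(x)$.
\end{proof}

Let $\bar c^k=\E_k\hat c^k$, which equals $c^k$ or $c^kq^k/(u^k+\gamma)$. On $G$ we have $u^k\ge q^k$. Moreover, \eqref{eq:conf} constrains each row separately, so the minimizers in \eqref{eq:eval} form a transition function $\hat p^k\in\cP^t\subseteq\cB^k$. Thus, on $G$,
\begin{equation}\label{eq:onG}
\bar c^k\le c^k\qquad\text{and}\qquad v^k=\ip{q^{\pi^k,\hat p^k}}{\hat c^k}\ \text{ with }\ \hat p^k\in\cB^k .
\end{equation}

\subsection{Handling missing trajectories}

We measure the uncertainty in episode $k$ by the single number $\eps^k=S\sum_xq^k(x)r^k(x)^2$.

\begin{lemma}\label{lem:delay}
There is a set $\mathcal K$ containing all but $6\Lambda/H$ episodes such that $\sum_{k\in\mathcal K}\eps^k\lesssim HS^2A$.
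\end{lemma}

\begin{proof}
Let $W=\lceil1/(H\theta)\rceil\le2/(H\theta)$, and let $\mathcal K$ consist of the episodes $k>2W$ with $\sigma^k\le W$ and $\sigma^{k-2W}\le W$. Since $\sum_k\sigma^k\le D$, at most $2W+2D/W$ episodes are excluded. This is at most $6\Lambda/H$ by \eqref{eq:scale}.

Fix $k\in\mathcal K$. During the preceding $2W$ episodes, the costs of at most $3W$ episodes arrive. By Lemma~\ref{lem:hedge}(i), applied at each of the $H$ steps, every episode $j$ in this window has $q^j\ge e^{-3WH\theta}q^k\ge e^{-6}q^k$. At least $W$ episodes of the window belong to $\cO^k$. Hence $N^k-N^{k-2W}\ge We^{-6}q^k$, and in every cell
\[
\sum_{k\in\mathcal K}\frac{q^k}{1+N^k}
\le\frac{e^6}W\sum_{k>2W}\frac{N^k-N^{k-2W}}{1+N^k}
\le\frac{e^6}W\sum_{k>2W}\ln\frac{1+N^k}{1+N^{k-2W}}
\le2e^6\ln K .
\]
Multiply by $900L^2S$ and sum over the $HSA$ cells.
\end{proof}

\subsection{Bounding term (A)}

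Fix an episode $k$ and drop its index. Let $P$ be the law of the trajectory of $\pi^k$ under $p$, and let $P'$ be its law under $p'\in\cB^k$. The next lemma holds for all such $p'$ at once, so it does not matter that $\hat p^k$ depends on later episodes.

\begin{lemma}\label{lem:hellinger}
(i) The total variation distance between $P$ and $P'$ is at most $\sqrt{13\eps}$.

(ii) For disjoint events $E_1,\dots,E_S$, we have $\sum_i\max_{p'\in\cB^k}|P'(E_i)-P(E_i)|\le6\sqrt{H\eps}+39S\eps$.
\end{lemma}

\begin{proof}
Expectations are under $P$. Let $y_h=\sqrt{p'(s_{h+1}|x_h)/p(s_{h+1}|x_h)}-1$, so that $\sqrt{P'/P}=\prod_h(1+y_h)$. Let $b_h=\sum_{s'}(\sqrt{p'(s'|x_h)}-\sqrt{p(s'|x_h)})^2$, so that $\E\sum_hb_h\le\eps$. Given $x_1,\dots,x_h$, the variable $y_h$ has mean $-b_h/2$ and second moment at most $b_h$. Hence $M=\sum_h(y_h+b_h/2)$ is a sum of martingale differences, and $\E M^2\le\eps$. We claim that
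\[
\prod_h(1+y_h)\ge1+\sum_hy_h-M^2-5\sum_hy_h^2 .
\]
If all $y_h\ge-1/2$, this follows from $1+y_h\ge e^{y_h-y_h^2}$ and $e^z\ge1+z$. Otherwise the right side is negative, because $\sum_hy_h-M^2\le M-M^2\le1/4$. Taking expectations and writing $\Delta=|\sqrt{P'}-\sqrt P|$, we get
\begin{equation}\label{eq:hel}
\sum_\tau\Delta(\tau)^2=2-2\,\E\prod_h(1+y_h)\le13\eps,
\end{equation}
where $\tau$ ranges over trajectories. Since $|P'-P|=\Delta(\sqrt{P'}+\sqrt P)$, part (i) follows by Cauchy--Schwarz.

For (ii), let $Z=\sum_hr(x_h)/\sqrt{p(s_{h+1}|x_h)}$, with $Z=0$ where $P=0$. It does not depend on $p'$, it dominates $\sum_h|y_h|$, and
\begin{equation}\label{eq:Z}
\E Z=\sum_xq(x)r(x)\sum_{s'}\sqrt{p(s'|x)}\le\sqrt S\,\ip qr\le\sqrt{H\eps}.
\end{equation}
On a trajectory with $\Delta\ge\sqrt P$, we have $|P'-P|\le3\Delta^2$. On any other, $\Delta\le\sqrt P\min\{1,e^Z-1\}\le2Z\sqrt P$, so $|P'-P|\le3\Delta\sqrt P\le6ZP$. By \eqref{eq:hel}, $|P'(E_i)-P(E_i)|\le6\,\E[Z\,\I\{E_i\}]+39\eps$. Sum over $i$ and use \eqref{eq:Z}.
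\end{proof}

\begin{lemma}\label{lem:A}
On $G$, outside an event of probability $e^{-L}$,
\begin{align*}
(A)&\lesssim\Lambda+H^{3/2}S\sqrt{AK}&&\text{under full information,}\\
(A)&\lesssim\Lambda+\gamma HSAK+H^2S\sqrt{AK}+H^2S^3A&&\text{under bandit feedback.}
\end{align*}
If $p$ is known, the bounds are $\Lambda$ and $\Lambda+\gamma HSAK$.
\end{lemma}

\begin{proof}
\emph{Full information.} The cost of a trajectory lies in $[0,H]$. By \eqref{eq:onG} and Lemma~\ref{lem:hellinger}(i), episode $k$ contributes at most $H\min\{1,\sqrt{13\eps^k}\}$. Lemma~\ref{lem:delay} and Cauchy--Schwarz give $(A)\lesssim\Lambda+H\sqrt{K\cdot HS^2A}$.

\emph{Bandit feedback.} Let $l^k(x)=\min_{p'\in\cB^k}q^{\pi^k,p'}(x)\le q^k(x)$, which is determined before episode $k$. Use \eqref{eq:onG}, and then \eqref{eq:mart} with $b=Q_{\max}$ and $\lambda=\theta$:
\begin{equation}\label{eq:lower}
\sum_kv^k\ge\sum_k\ip{l^k}{\hat c^k}\ge\sum_k\ip{l^k}{\bar c^k}-2\Lambda L .
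\end{equation}
In every cell, since $l^k\le q^k\le u^k$,
\begin{equation}\label{eq:bias}
q^kc^k-l^k\bar c^k=q^kc^k\,\frac{u^k+\gamma-l^k}{u^k+\gamma}\le u^k-l^k+\gamma .
\end{equation}
Both $u^k(h,s,a)$ and $l^k(h,s,a)$ are $\pi^k_h(a|s)$ times a probability $P'(s_h=s)$ that does not depend on $a$. So Lemma~\ref{lem:hellinger}(ii), applied at each step, gives $\|u^k-l^k\|_1\le2H(6\sqrt{H\eps^k}+39S\eps^k)$. Sum \eqref{eq:bias} over all cells and all $k\in\mathcal K$ using Lemma~\ref{lem:delay}, and charge $H$ to every other episode.

If $p$ is known, then $\eps^k=0$ in both arguments.
\end{proof}

\subsection{Bounding term (B)}

\begin{lemma}\label{lem:B}
Fix a policy $\pi$ and let $q=q^{\pi,p}$. On $G$, outside an event of probability $e^{-L}$, we have $\sum_kv^k\le\sum_k\ip q{\bar c^k}+6\Lambda L$. For $\pi=\pi^*$ this gives $(B)\le6\Lambda L$.
\end{lemma}

\begin{proof}
Let $q_h(s)=\sum_aq(h,s,a)$ and $T^k=\sum_{h,s}q_h(s)V^k_h(s)$. Apply Lemma~\ref{lem:hedge}(ii) at each $(h,s)$ with $\mu=\pi_h(\cdot|s)$, and sum with weights $q_h(s)$:
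\[
\sum_k(1-w^k)T^k\le\Lambda\ln A+\sum_k\ip q{Q^k}.
\]
On $G$, the true $p$ is feasible in \eqref{eq:eval}. This has two consequences. First, $\ip q{Q^k}\le\ip q{\hat c^k}+T^k-v^k$. Second, by backward induction, $V^k_h(s)$ is at most the cost-to-go $\widetilde V^k_h(s)$ of $\pi^k$ under $p$ and $\hat c^k$. Therefore
\[
\sum_kv^k\le\Lambda\ln A+\sum_kX^k,\qquad X^k=\ip q{\hat c^k}+w^k\sum_{h,s}q_h(s)\widetilde V^k_h(s)\in[0,2HQ_{\max}].
\]
The variable $X^k$ is linear in $\hat c^k$, with nonnegative coefficients determined before episode $k$. As $\bar c^k\le1$ on $G$, we get $\E_kX^k\le\ip q{\bar c^k}+H^2w^k$. By \eqref{eq:scale}, both $H^2\sum_kw^k$ and $\theta HK$ are at most $\Lambda$. So \eqref{eq:mart} with $\lambda=\theta$ gives $\sum_kX^k\le\sum_k\ip q{\bar c^k}+3\Lambda+2\Lambda L$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Additional results}\label{sec:additional}

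\paragraph{The additive term.}
The term $H^2S^3A$ is dominated once $K\ge H^{3/2}S^3A^{3/4}$. The theorem statements of LRM omit terms of this kind, and their proofs list $H^2S^2A$ in its place. The following example, proved in Appendix~\ref{app:lower}, shows that the larger term is needed.

\begin{theorem}\label{thm:lower}
Fix $\delta$. For every large even $H$ there is an instance with $S=2H^2+1$, $A=2$, $K=H^7/32$ and $D=0$ on which Delayed OPPO, with bandit feedback and the above parameters, has regret $\Omega(H^2S^3A)=\Omega(H^8)$ with probability at least $1-\delta$. On this instance $HS\sqrt AK^{2/3}+H^2S^2A=O(H^{23/3})$.
\end{theorem}

The cause is that $u^k$ may use a different transition function for each target state. We can avoid $u^k$ altogether. Let $p^-$ and $p^+$ be the entrywise minimum and maximum over $\cP^k$. Redefine $l^k(x)$ as the probability that $\pi^k$ reaches $x$ under $p^-$, where missing mass ends the episode. Take $t=k$ in \eqref{eq:eval}, and use
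\begin{equation}\label{eq:new}
\hat c^k(x)=\frac{c^k(x)\I^k(x)\,\omega^k}{l^k(x)+\gamma},\qquad\omega^k=\prod_h\frac{p^-(s_{h+1}|x_h)}{p^+(s_{h+1}|x_h)}\le1,
\end{equation}
with the product taken along the trajectory of episode $k$. Related devices are the discounted returns of \citet{levy} and the truncated kernels of \citet{li}.

\begin{theorem}\label{thm:new}
With the estimator \eqref{eq:new}, whether or not trajectories are delayed, the regret under bandit feedback is $\tO(HS\sqrt AK^{2/3}+H^2D^{2/3})$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\tilde q(x)=\E_k[\I^k(x)\omega^k]$. On $G$ we have $p\,p^-/p^+\le p^-$, so $\tilde q\le l^k$. Thus $\bar c^k=c^k\tilde q/(l^k+\gamma)\le c^k$, and Lemma~\ref{lem:B} holds unchanged. So does \eqref{eq:lower}, because $\hat p^k\ge p^-$. Finally, $1-p^-/p^+\le2(\sqrt{p^+}-\sqrt{p^-})/\sqrt{p^+}\le4r^k/\sqrt p$ gives $1-\omega^k\le4Z$. By \eqref{eq:Z},
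\[
\ip{q^k}{c^k}-\ip{l^k}{\bar c^k}\le\sum_x\bigl(q^k(x)-\tilde q(x)+\gamma\bigr)=H\,\E_k[1-\omega^k]+\gamma HSA\le4H\sqrt{H\eps^k}+\gamma HSA .
\]
Sum as in Lemma~\ref{lem:A}. The term $HS\eps^k$ no longer appears.
\end{proof}

\paragraph{Explicit exploration.}
Theorem 3 of LRM is stated for a variant that acts uniformly in rarely observed states. Theorem~\ref{thm:main} gives better bounds without this mechanism. For completeness, Appendix~\ref{app:explore} shows that the same proof covers the variant. Under bandit feedback we take $u^k$ to be computed from the policy actually played.

\begin{theorem}\label{thm:explore}
With explicit exploration, both bounds of Theorem~\ref{thm:main} for unknown transitions hold with an additional $\tO(H^2S(d_{\max}+1))$.
\end{theorem}

\paragraph{Scope.}
As in Theorems 1--3 of LRM, the parameters are tuned using $K$ and $D$. We do not revisit their doubling scheme, or their results on O-REPS and on stochastic costs.

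\begin{thebibliography}{99}\small

\bibitem[Cai et~al.(2020)]{cai}
Cai, Q.; Yang, Z.; Jin, C.; and Wang, Z. 2020. Provably efficient exploration in policy optimization. In \emph{ICML}.

\bibitem[Cesa-Bianchi et~al.(2016)]{cesa}
Cesa-Bianchi, N.; Gentile, C.; Mansour, Y.; and Minora, A. 2016. Delay and cooperation in nonstochastic bandits. In \emph{COLT}.

\bibitem[Dann et~al.(2017)]{dann}
Dann, C.; Lattimore, T.; and Brunskill, E. 2017. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}.

\bibitem[Foster et~al.(2021)]{foster21}
Foster, D.~J.; Kakade, S.~M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[Foster et~al.(2024)]{foster24}
Foster, D.~J.; Han, Y.; Qian, J.; and Rakhlin, A. 2024. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, Lemma D.2.

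\bibitem[Gy{\"o}rgy and Joulani(2020)]{gyorgy}
Gy{\"o}rgy, A.; and Joulani, P. 2020. Adapting to delays and data in adversarial multi-armed bandits. arXiv:2010.06022.

\bibitem[Jayram(2009)]{jayram}
Jayram, T.~S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM}.

\bibitem[Jin et~al.(2020)]{jin20}
Jin, C.; Jin, T.; Luo, H.; Sra, S.; and Yu, T. 2020. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In \emph{ICML}.

\bibitem[Jin et~al.(2022)]{jin22}
Jin, T.; Lancewicki, T.; Luo, H.; Mansour, Y.; and Rosenberg, A. 2022. Near-optimal regret for adversarial MDP with delayed bandit feedback. In \emph{NeurIPS}.

\bibitem[Kulkarni et~al.(2026)]{kulkarni}
Kulkarni, A.; Nguyen, K.; Chang, W.; and Dai, Y. 2026. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.

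\bibitem[Lancewicki et~al.(2022)]{lrm}
Lancewicki, T.; Rosenberg, A.; and Mansour, Y. 2022. Learning adversarial Markov decision processes with delayed feedback. In \emph{AAAI}. arXiv:2012.14843.

\bibitem[Lancewicki et~al.(2023)]{dapo}
Lancewicki, T.; Rosenberg, A.; and Sotnikov, D. 2023. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. In \emph{ICML}.

\bibitem[Levy et~al.(2026)]{levy}
Levy, O.; Rosenberg, A.; Cohen, A.; and Mansour, Y. 2026. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.

\bibitem[Li and Tsuchiya(2026)]{li}
Li, M.; and Tsuchiya, T. 2026. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

\bibitem[Luo et~al.(2021)]{luo}
Luo, H.; Wei, C.-Y.; and Lee, C.-W. 2021. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In \emph{NeurIPS}.

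\bibitem[Maurer and Pontil(2009)]{maurer}
Maurer, A.; and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}.

\bibitem[Shani et~al.(2020)]{shani}
Shani, L.; Efroni, Y.; Rosenberg, A.; and Mannor, S. 2020. Optimistic policy optimization with bandit feedback. In \emph{ICML}.

\bibitem[Thune et~al.(2019)]{thune}
Thune, T.~S.; Cesa-Bianchi, N.; and Seldin, Y. 2019. Nonstochastic multiarmed bandits with unrestricted delays. In \emph{NeurIPS}.

\bibitem[van~der Hoeven et~al.(2023)]{hoeven}
van~der Hoeven, D.; Zierahn, L.; Lancewicki, T.; Rosenberg, A.; and Cesa-Bianchi, N. 2023. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. arXiv:2305.08629.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instance.}
Let $m=H^2$, so that $K=Hm^3/32$. The states are $g=s_{\rm init}$, a set $\mathcal C$ of $m$ costly states, and a set $\mathcal U$ of $m$ unreachable states. At step 1, action 1 stays at $g$ and action 2 moves to a uniform state of $\mathcal C$. Afterwards actions have no effect: $g$ leads to $g$, and each state of $\mathcal C$ leads to a uniform state of $\mathcal C$. Costs vanish for $h\le H/2$. For $h>H/2$ they equal $1/2$ at $g$ and $1$ elsewhere. With $\alpha^k=\pi^k_1(1|g)$, the regret is $\frac H4\sum_k(1-\alpha^k)$.

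\paragraph{The costs in $\mathcal C$ are underestimated.}
We work on $G$. By \eqref{eq:mart} with $\lambda=1$, except with probability $\delta/10$, every cell over $\mathcal C$ has count $n\le2K/m+L\le3K/m$ at all times. Put $\beta=m^2/K=32/(Hm)$. Fix $k$, a step $h>H/2$ and a state $s\in\mathcal C$, and define $p'$ as follows.
\begin{itemize}
\item At $g$, it equals $p$.
\item On $\mathcal C$, it equals $(1-\beta)\bar p^k+\beta\,\mathrm{Unif}(\mathcal U)$, with $p$ in place of $\bar p^k$ in unvisited rows.
\item On $\mathcal U$, it stays in place, except that it moves to $s$ at step $h-1$.
\end{itemize}
Unvisited rows are unconstrained. In a visited row over $\mathcal C$, inequality \eqref{eq:root} for $p$ gives $\bar p^k\le2/m+72L/n$. Each entry of $p'$ in that row therefore differs from $\bar p^k$ by at most $\beta(2/m+72L/n)\le6/n+72\beta L/n\le10L/n$. Hence $p'\in\cP^k$.

Under $p'$, for large $H$, the policy $\pi^k$ is at $s$ at step $h$ with probability at least
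\[
(1-\alpha^k)\bigl(1-(1-\beta)^{h-3}\bigr)\ge(1-\alpha^k)H\beta/4=8(1-\alpha^k)/m .
\]
This is eight times the true probability, so $\bar c^k\le1/8$ in all cells over $\mathcal C$.

\paragraph{The learner prefers $\mathcal C$.}
Lemma~\ref{lem:B}, applied to a policy that starts with action 2, gives $\sum_kv^k\le HK/16+6\Lambda L$. In the other direction, keep only the cells at $g$ in $\ip{l^k}{\bar c^k}$. By \eqref{eq:bias} and Lemma~\ref{lem:hellinger}(i),
\[
\ip{l^k}{\bar c^k}\ge\alpha^kH/4-2H\bigl(\min\{1,\sqrt{13\eps^k}\}+\gamma\bigr).
\]
Together with \eqref{eq:lower} and Lemma~\ref{lem:delay}, this yields
\[
\frac H4\sum_k\alpha^k\le\frac{HK}{16}+\tO\bigl(\Lambda+H^{3/2}S\sqrt K\bigr)=\frac{HK}{16}+\tO(H^7).
\]
Since $HK=H^8/32$ and $L=O(\ln H)$, the regret is at least $(3/16-o(1))HK$. The total failure probability is below $\delta$. \qed

\section{Proof of Theorem~\ref{thm:explore}}\label{app:explore}

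Call $(h,s)$ \emph{rare} in episode $k$ if $\sum_an^k(h,s,a)\le2d_{\max}\ln(HSA/\delta)$. The variant plays a policy $\tilde\pi^k$ that is uniform at rare pairs and equals $\pi^k$ elsewhere. Episodes that visit a rare pair are left out of the policy update. If $F^k$ indicates such a visit, this amounts to multiplying $\hat c^k$ by $1-F^k$.

At most $d_{\max}$ trajectories are missing at any time, so each pair is visited $\tO(d_{\max}+1)$ times while it is rare. Let $f^k=\E_kF^k$. By \eqref{eq:mart} with $\lambda=1/2$, except with probability $e^{-L}$,
\begin{equation}\label{eq:rare}
\sum_k(F^k+f^k)\lesssim HS(d_{\max}+1).
\end{equation}

Define $q^k,u^k,N^k,\eps^k$ and the laws $P,P'$ using $\tilde\pi^k$. Lemmas~\ref{lem:good}, \ref{lem:hellinger} and~\ref{lem:B}, as well as \eqref{eq:onG}, hold with the same proofs. In Lemma~\ref{lem:delay}, replace $W$ by $\min\{W,d_{\max}+1\}$. The bound on excluded episodes remains valid because $\sigma^k\le d_{\max}$. Exclude also every $k$ for which the rare sets of episodes $k-2W$ and $k$ differ. The rare set only shrinks, so this removes at most $2HS(d_{\max}+1)$ more episodes. In the remaining windows $\tilde\pi^j\ge e^{-3W\theta}\tilde\pi^k$, and the proof applies as written. It remains to adjust Lemma~\ref{lem:A}.

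\emph{Full information.} Under $\hat p^k$, the laws of $\pi^k$ and $\tilde\pi^k$ agree on trajectories that avoid rare pairs. The other trajectories have probability at most $f^k+\sqrt{13\eps^k}$, by Lemma~\ref{lem:hellinger}(i). So episode $k$ contributes at most $H(F^k+f^k+2\sqrt{13\eps^k})$ to $(A)$.

\emph{Bandit feedback.} Let $E_{h,s}$ be the event that $s_h=s$ and no rare pair is visited in steps $1,\dots,h$. Set $l^k(h,s,a)=\tilde\pi^k_h(a|s)\min_{p'\in\cB^k}P'(E_{h,s})$. Then $l^k\le q^k$ and $l^k\le q^{\pi^k,\hat p^k}$, so \eqref{eq:lower} holds. With $\tilde q(x)=\E_k[(1-F^k)\I^k(x)]$ we have $\bar c^k=c^k\tilde q/(u^k+\gamma)$. Hence \eqref{eq:bias} gains the term $q^k-\tilde q$, whose sum over cells is $Hf^k$. By Lemma~\ref{lem:hellinger}(ii) for the events $E_{h,s}$, the bound on $\|u^k-l^k\|_1$ gains at most $Hf^k$.

In both cases, \eqref{eq:rare} bounds the additional regret by $\tO(H^2S(d_{\max}+1))$. \qed

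\end{document}
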